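# The Exact Tradeoff Between Space, Time, Data and Risk in $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Can additional *data* turn an intractable clustering problem into a tractable one? Data-time tradeoffs are known for particular $k$-means procedures. We prove that they bind *every* algorithm, assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and we compute them exactly. Consider an arbitrary bounded signal observed in high-dimensional Gaussian noise. With $bk$ centers and normalized sample size $\rho$, the fraction of the optimal $k$-center risk reduction that a learner can guarantee is asymptotically $\min\{b,1\}\,\rho/(1+\rho)$. In polynomial time it is $(1-e^{-b})\,\rho/(1+\rho)$. As the data grows, a fixed risk level therefore passes from impossible to intractable to tractable, at two explicit thresholds whose ratio can be arbitrarily large. We also prove inherent tradeoffs for arbitrary distributions on the unit ball. The lower bounds rest on NP-hard instances that are at the same time statistically least favorable.

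## 1 INTRODUCTION

A learner that must reach a prescribed *risk* can spend *data*, *space* and *time*. Lucic et al. [2015] asked how these resources can be exchanged in unsupervised learning, with $k$-means as the test case. They distinguished three regimes: the target is out of reach, more data shortens the computation, or further data is useless. They showed that a coreset procedure passes through all three. This leaves open whether the middle regime belongs to the problem or only to the procedure. A better algorithm might be equally fast on the smallest feasible sample.

There is reason for doubt. Efficient algorithms lose some accuracy to NP-hardness, and all algorithms lose some to sampling. If the computationally worst distributions were statistically easy, the worst-case loss could be just the larger of the two. More data would then never make a feasible risk tractable. An inherent tradeoff requires the two losses to compound. We show that they do, and that the corresponding factors multiply.

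**Related Work.** Bottou and Bousquet [2008] and Chandrasekaran and Jordan [2013] analyze tradeoffs within given families of algorithms. For $k$-means, later work has improved the summaries (Bansal et al. [2024], Prabhu et al. [2026]) and studied projection onto a subsample (Calandriello and Rosasco [2018]). Hardness results for Euclidean $k$-means concern the ratio of costs on a fully known input (Awasthi et al. [2015], Karthik and Minzer [2026]).

Tradeoffs that hold against all algorithms usually rest on cryptographic or average-case assumptions (Decatur et al. [2000], Berthet and Rigollet [2013], Daniely et al. [2013]). For clustering Gaussian mixtures, there are lower bounds against low-degree polynomials (Even et al. [2024]). Closest to us are two results from worst-case assumptions. Zhang et al. [2014] obtain a gap for sparse regression with an ill-conditioned design. Blanc et al. [2025] obtain tradeoffs for specially constructed concept classes.

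**Our Contributions.** We determine the space/time/data/risk surface of $k$-means in high-dimensional noise, including its constants (Theorem 1). To our knowledge, this is the first data-time tradeoff for $k$-means that follows from a worst-case assumption and applies to all algorithms. We then remove the noise model and prove tradeoffs over arbitrary distributions on the unit ball (Theorems 2 and 3).

The algorithm combines known tools: projection onto a subsample, candidate centers formed by averaging (Inaba et al. [1994]), and greedy selection of exemplars (Gomes and Krause [2010]). The main new ingredient is in the lower bound. We turn the coverage instances of Feige [1998] into Euclidean instances with two properties. Arbitrary centers do no better than sets, and the covariance is as small as the existence of a good clustering allows. The first property fixes the computational loss and the second fixes the statistical loss.

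## 2 THE STATISTICAL $k$-MEANS PROBLEM

Let $X$ be a random vector in $\mathbb R^d$. For a finite set $c$ of centers, write

$$g_c(x)=\|x\|^2-\min_{y\in c\cup\{0\}}\|x-y\|^2=\max_{y\in c\cup\{0\}}\big(2\langle y,x\rangle-\|y\|^2\big).$$

The *gain* $G(c;X)=\mathbf E\,g_c(X)$ is the reduction in $k$-means risk relative to a single center at the origin. For centered data it is the explained variance. Put $G_k(X)=\sup_{|c|\le k}G(c;X)$. A learner with output $\hat c$ has *quality* $\alpha$ on $X$ if

$$\mathbf E\,G(\hat c;X)\ge\alpha\,G_k(X).$$

Equivalently, its expected excess risk is at most $(1-\alpha)G_k(X)$.

We provide the origin for free only for convenience. Dropping a random one of $s$ centers to make room for it loses at most a $1/s$ fraction of the gain in expectation, which affects none of our results.

We use three elementary facts.

- **(F1)** $G_s(AX)\le\|A\|^2G_s(X)$ for every matrix $A$. Indeed, $u=A^\top y/\|A\|^2$ satisfies $2\langle y,Ax\rangle-\|y\|^2\le\|A\|^2(2\langle u,x\rangle-\|u\|^2)$.
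- **(F2)** Adding independent centered noise does not decrease any gain, because $g_c$ is convex.
- **(F3)** Replacing $X$ by $0$ on an event $E$ does not increase any gain, and decreases it by at most $\mathbf E[\|X\|^2\mathbf 1_E]$. This holds because $0\le g_c(x)\le\|x\|^2$.

**Signal and Noise** Let $\mathcal P_k(\lambda)$ consist of all laws of

$$X=Z+\xi,\qquad \|Z\|\le1,\qquad \xi\sim\mathcal N\big(0,\tfrac{\nu}{d}I_d\big)\text{ independent of }Z,$$

such that $G_k(X)\ge\lambda$. The law of the signal $Z$ is otherwise arbitrary. In particular, it need not consist of $k$ separated components.

The noise energy $\nu$ and the dimension $d$ are fixed, efficiently computable functions of $k$ such that, as $k\to\infty$,

$$\nu/\log^2k\to\infty,\qquad d/(k\nu^2)\to\infty,\qquad d\le k^{O(1)}.\tag{1}$$

For example, take $\nu=\log^3k$ and $d=\lceil k\log^7k\rceil$. The noise is then large in total but small in every direction.

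**Computation** Learners may be randomized, and they read the binary digits of their samples. Real arithmetic is carried out to polynomially many digits, and in reductions to more digits than the learner has time to read. We suppress the resulting negligible errors.

## 3 DATA SUMMARIZATION

Our procedure summarizes most of the sample by its linear span. It then uses the remaining points to choose centers in that span.

**Algorithm** Project and Select

1. **Input:** $n$ samples; number of centers $s$; accuracy $\delta\in(0,1/10]$; an integer $r\ge1$.
2. **Project:** Let $\Pi$ be the orthogonal projection onto the span of the first $m=n-\lceil\delta n\rceil$ samples. Replace each remaining sample $X$ by $Y=\frac12\Pi X\cdot\mathbf 1\{\|\Pi X\|\le2\}$.
3. **Select:** The candidates are all averages of $r$ of the points $Y$, with repetition. Choose $s$ candidates to maximize the empirical gain, either exhaustively or greedily. Divide them by $1+2\delta$.
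4. **Output:** The selected centers, multiplied by $2$.

The greedy version takes time $n^{r}\,\mathrm{poly}(n,d,r)$. Put $\kappa=\min\{1,s/k\}$ for exhaustive selection and $\kappa=1-e^{-s/k}$ for greedy selection.

**Proposition 1** (Projection Error)**.** *Let $\Pi$ project onto the span of $m$ independent copies of $X$. For $B>0$, let $\Gamma=G_k(X\mathbf 1\{\|X\|\le B\})$. Then*

$$\mathbf E_\Pi\,G_k(\Pi X)\ge\frac{\Gamma^2}{\Gamma+kB^2/m}.$$

**Proposition 2** (Selection Error)**.** *Apply Step 3 to $n\ge\max\{s,3\}$ independent copies of any $Y$ with $\|Y\|\le1$. Its output satisfies*

$$\mathbf E\,G(\hat c;Y)\ge(1-5\delta)\,\kappa\,G_k(Y)-\frac1r-\frac{3s\ln^2n}{\delta^3n}.$$

All full proofs are in the appendix.

## 4 SPACE-TIME-DATA-RISK TRADEOFF

We measure *space* by the number of centers that represent the data, and *risk* by the quality $\alpha$. For *time*, we distinguish polynomial from unrestricted computation. The natural unit of *data* is $k\nu/\lambda$. At this sample size, an average over $n/k$ points has noise energy $\lambda$.

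**Definition 1.** *Let $b,\rho>0$ be rational. Quality $\alpha$ is* feasible *with space $b$ and data $\rho$ if the following holds for every rational $\lambda\in(0,1)$. Some learner takes*

$$n=\lceil\rho\,k\nu/\lambda\rceil\ \text{ samples, outputs }\ s=\lceil bk\rceil\ \text{ centers,}$$

*and has quality $\alpha-o(1)$ uniformly over $\mathcal P_k(\lambda)$ as $k\to\infty$. The quality is* tractable *if each of these learners can run in time polynomial in $k$. Write $\alpha_{\mathsf{any}}(b,\rho)$ and $\alpha_{\mathsf{poly}}(b,\rho)$ for the suprema of the feasible and the tractable qualities.*

The degree of the polynomial may depend on $\lambda$, $\alpha$, $b$ and $\rho$.

**Definition 2.** *There is an* inherent data-time tradeoff *at $(b,\alpha)$ if $\alpha$ is feasible but not tractable for some $\rho$, and is tractable for a larger $\rho$.*

## 5 ANALYSIS

**Main Result** (Exact Tradeoffs)**.** *Limited data costs a factor $\rho/(1+\rho)$ in quality. Limited space costs a factor $\min\{b,1\}$, which becomes $1-e^{-b}$ when time is limited too. These factors multiply for every algorithm.*

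Section 5.1 states this precisely, and Section 5.2 presents the two ingredients of the lower bound.

### 5.1 The Tradeoff Surface

**Theorem 1.** *Assume (1). For all rational $b,\rho>0$,*

$$\alpha_{\mathsf{any}}(b,\rho)=\min\{b,1\}\,\frac{\rho}{1+\rho},\qquad\quad \alpha_{\mathsf{poly}}(b,\rho)\ge(1-e^{-b})\,\frac{\rho}{1+\rho}.$$

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the second relation is also an equality.*

Solving for $\rho$ locates the three regimes.

**Corollary 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an inherent data-time tradeoff at every $(b,\alpha)$ with $0<\alpha<1-e^{-b}$. With*

$$\rho_0=\frac{\alpha}{\min\{b,1\}-\alpha},\qquad \rho_1=\frac{\alpha}{1-e^{-b}-\alpha},$$

*quality $\alpha$ is infeasible for $\rho<\rho_0$, feasible but not tractable for $\rho_0<\rho<\rho_1$, and tractable for $\rho>\rho_1$.*

For ordinary $k$-means ($b=1$), the thresholds are as follows.

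| Quality $\alpha$ | Feasible beyond $\rho_0$ | Tractable beyond $\rho_1$ |
|---|---|---|
| 0.50 | 1.00 | 3.78 |
| 0.60 | 1.50 | 18.7 |
| 0.63 | 1.70 | 297 |

Space can replace time in the same way. Fix $\rho$ and suppose $a=\alpha(1+\rho)/\rho<1$. Then quality $\alpha$ becomes feasible at $b=a$ and tractable at $b=\ln\frac1{1-a}$.

*Proof sketch of Theorem 1.* Propositions 1 and 2 show that the stated qualities are achieved. For the converse, we embed an NP-hard signal into $\mathbb R^d$ by a random matrix and add noise. A learner knows this matrix only through its posterior mean, which is a contraction. By (F1), the contraction scales down the best gain available to the learner. On an unsatisfiable instance, that gain was already at most about $1-e^{-b}$. □

### 5.2 Instances That Are Hard in Both Senses

**Proposition 3** (Computational Error)**.** *There is a constant $C_0$ with the following property. Given $\delta\in(0,1/10]$ and a 3-CNF formula of size $N\ge2$, one can construct in time $N^{O(\log(1/\delta))}$ an integer $k$ with $N\le k\le N^{O(\log(1/\delta))}$ and a sampler for a random vector $Z\in\mathbb R^D$. For an integer $\Delta\le\delta^{-C_0}$ that depends only on $\delta$, and for every $s\le k/\delta$:*

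*(a) $D\le\Delta k$, $\ \|Z\|^2\le\Delta$, $\ \mathbf EZ=0$, and $\mathbf EZZ^\top\preceq I/k$.*

*(b) $G_s(Z)\le\min\{1,s/k\}+\delta$.*

*(c) If the formula is satisfiable, then $G_k(Z)\ge1-\delta$.*

*(d) If it is unsatisfiable, then $G_s(Z)\le1-e^{-s/k}+\delta$.*

The gain of $k$ centers never exceeds the sum of the $k$ largest eigenvalues of $\mathbf EZZ^\top$. Thus the bound $I/k$ in (a) is essentially the smallest one compatible with (c). No direction is easier to estimate than the directions of the optimal centers.

**Proposition 4** (Estimation Error)**.** *Let $Z\in\mathbb R^D$ satisfy $\|Z\|^2\le\Delta$ and $\mathbf EZZ^\top\preceq I/k$. Let $\delta\le1/10$, $\bar\nu>0$, and*

$$n\ge k\Delta\ln(D)/\delta^2,\qquad d\ge\big(D+s(\Delta+\bar\nu)\big)/\delta^2.\tag{2}$$

*Draw $\Theta\in\mathbb R^{d\times D}$ once, with independent $\mathcal N(0,1/d)$ entries. Let $X=\Theta Z+\xi$ with independent $\xi\sim\mathcal N(0,\frac{\bar\nu}dI)$, and put $\bar\rho=n/(k\bar\nu)$. Every learner that maps $n$ samples of $X$ to $s$ centers satisfies*

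$$\mathbf E\,G(\hat c;X)\le(1+10\delta)\,\frac{\bar\rho}{1+\bar\rho}\,G_s(Z)+\delta,$$

*where the expectation includes $\Theta$.*

Proposition 4 places no limit on running time. The random embedding thus supplies only statistical difficulty, which is why we need no average-case complexity assumption.

## 6 DISTRIBUTION-FREE TRADEOFFS

We now drop the noise model and allow any distribution on the unit ball. The lower bound must then exceed the number of samples that suffices for *all* such distributions. We say that a learner is *quasi-polynomial* if it runs in time $\exp(\log^{O(1)}k)$.

**Theorem 2.** *For every integer $A\ge1$ there is an $A'$ with the following property. Put $\ell=\lceil\log_2k\rceil$ and*

$$\lambda=\ell^{-A'},\qquad\alpha=1-1/e-\ell^{-A-4},\qquad n_0=k\ell^3/\lambda.$$

*Consider the task of finding $k$ centers of quality $\alpha$, for all large $k$ and all distributions on the unit ball of $\mathbb R^{k^2}$ with $G_k\ge\lambda$. Then:*

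*(a) $n_0$ samples suffice without a time limit.*

*(b) $n_0\ell^{4A+16}$ samples suffice for a quasi-polynomial learner.*

*(c) $n_0\ell^{A}$ samples do not suffice for any quasi-polynomial learner, unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms.*

For two antipodal centers, we obtain a distribution-free tradeoff with polynomial time and the weaker assumption. Here the codebook is $\{y,-y\}$, without the origin. Its gain and the optimal gain are

$$G^\pm(y;X)=2\,\mathbf E|\langle y,X\rangle|-\|y\|^2,\qquad G^\pm(X)=\max_{\|v\|=1}\big(\mathbf E|\langle v,X\rangle|\big)^2.$$

**Theorem 3.** *Fix a rational $\gamma\in(0,1/2)$. Consider the task, given $d$ and $\lambda$, of finding an antipodal codebook of quality $2/\pi-\gamma$ for all distributions on the unit ball of $\mathbb R^d$ with $G^\pm\ge\lambda$. For an absolute constant $C$:*

*(a) $C/\lambda$ samples suffice without a time limit.*

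*(b) $C/(\gamma^2\lambda)$ samples suffice in time $\mathrm{poly}(d,1/\lambda)$.*

*(c) $1/(100\gamma\lambda)$ samples do not suffice in time $\mathrm{poly}(d,1/\lambda)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof sketch of Theorems 2 and 3.* Exhaustive search has a constant margin above the target, so it tolerates a constant relative estimation error. An efficient learner has only the small margin between the target and the approximation threshold. Proposition 4 shows that it loses order $1/\bar\rho$ on top of that threshold. □

## 7 CONCLUSIONS

The data-time tradeoff proposed by Lucic et al. [2015] is a property of the $k$-means problem itself. In high-dimensional noise it has a closed form, and it follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

Three limitations remain. Theorem 1 takes the worst case over $\lambda$, and its hard instances have small $\lambda$, so the surface at a fixed large $\lambda$ may differ. We separate polynomial from superpolynomial time without determining the optimal running time inside either regime. Finally, the distribution-free results prove an intermediate regime of unbounded width but do not locate its boundaries exactly.

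## Appendix

### Proof of Proposition 1 [Projection Error]

Fix a set $c$ of $k$ centers. Partition $\{x:\|x\|\le B,\ g_c(x)>0\}$ into cells $A_j$ according to the nearest center, and discard null cells. Put

$$p_j=\mathbf P(X\in A_j),\qquad \mu_j=\mathbf E[X\mid X\in A_j],\qquad \gamma_j=p_j\|\mu_j\|^2.$$

The best center for $A_j$ is $\mu_j$, so $\sum_j\gamma_j\ge G(c;X\mathbf 1\{\|X\|\le B\})$.

The vector $\hat\mu_j=(mp_j)^{-1}\sum_{i\le m}X_i\mathbf 1\{X_i\in A_j\}$ lies in the range of $\Pi$. It satisfies $\mathbf E\hat\mu_j=\mu_j$ and $p_j\mathbf E\|\hat\mu_j\|^2\le\gamma_j+B^2/m$. Serve $A_j$ by the center $\theta_j\hat\mu_j$, where $\theta_j=\gamma_j/(\gamma_j+B^2/m)$, and serve all other points by the origin. Centers in the range of $\Pi$ have the same gain for $X$ and for $\Pi X$. Hence

$$\mathbf E\,G_k(\Pi X)\ge\sum_j\big[2\theta_j\gamma_j-\theta_j^2(\gamma_j+B^2/m)\big]=\sum_j\frac{\gamma_j^2}{\gamma_j+B^2/m}\ge\frac{(\sum_j\gamma_j)^2}{\sum_j\gamma_j+kB^2/m},$$

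by Cauchy–Schwarz. The last expression increases with $\sum_j\gamma_j$. Take the supremum over $c$. □

### Proof of Proposition 2 [Selection Error]

Let $Q$ be the law of $Y$, let $\hat Q$ be the empirical measure, and let $\hat G$ be the empirical gain. Let $c=\{c_1,\dots,c_s\}$ be the selected candidates, so that $\hat c=c/(1+2\delta)$.

**Optimization** Fix any $k$ centers $c^\circ$ and consider their cells in the sample. The average of $r$ random points from a cell has expected squared distance at most $1/r$ from the cell's centroid. Hence some $k$ candidates have empirical gain at least $\hat G(c^\circ)-1/r$.

If $s<k$, a random $s$ of these retain at least an $s/k$ fraction of their gain in expectation. Moreover, $\hat G$ is monotone and submodular, so $s$ greedy steps achieve a $1-e^{-s/k}$ fraction of the gain of the best $k$ candidates (Nemhauser et al. [1978]). In both versions, taking expectations and then the supremum over $c^\circ$ gives

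$$\mathbf E\,\hat G(c)\ge\kappa\,G_k(Y)-1/r.\tag{3}$$

**Generalization** We apply the Gaussian PAC-Bayes margin argument (Langford and Shawe-Taylor [2002]) to each level set of the gain. Fix $h\in[1/n,1]$ and put $w_j=2\hat c_j/(h+\|\hat c_j\|^2)$. Then $\|w_j\|^2\le1/h$, and

$$\max_j\langle w_j,x\rangle>1\iff g_{\hat c}(x)>h,\qquad \max_j\langle w_j,x\rangle>1+2\delta\iff g_c(x)>(1+2\delta)^2h.$$

For $v=(v_1,\dots,v_s)$, let $A_v=\{x:\max_j\langle v_j,x\rangle>1+\delta\}$ and

$$f(v)=n\big[\delta\,\hat Q(A_v)-(e^\delta-1)\,Q(A_v)\big].$$

For fixed $v$, the binomial moment generating function gives $\mathbf Ee^{f(v)}\le1$.

Let $\sigma^2=\delta^2/(2\ln(sn))$. The relative entropy of $\mathcal N(w,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ is at most $s\ln(sn)/(\delta^2h)$. The Donsker–Varadhan inequality and Jensen's inequality therefore give

$$\mathbf E\ \mathbf E_{v\sim\mathcal N(w,\sigma^2I)}\,f(v)\le\frac{s\ln(sn)}{\delta^2h}.$$

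For $\|x\|\le1$, each of the events $\pm\langle v_j-w_j,x\rangle>\delta$ has probability at most $1/(sn)$. Hence

$$\mathbf E_vQ(A_v)\le Q(g_{\hat c}>h)+\tfrac1n,\qquad \mathbf E_v\hat Q(A_v)\ge\hat Q\big(g_c>(1+2\delta)^2h\big)-\tfrac1n.$$

Since $1-\delta\le\delta/(e^\delta-1)\le1$, we obtain

$$\mathbf E\,Q(g_{\hat c}>h)\ge(1-\delta)\,\mathbf E\,\hat Q\big(g_c>(1+2\delta)^2h\big)-\frac2n-\frac{s\ln(sn)}{\delta^3hn}.$$

Integrate over $h\in[1/n,1]$, using $0\le g_c\le1$:

$$\mathbf E\,G(\hat c;Y)\ge\frac{1-\delta}{(1+2\delta)^2}\,\mathbf E\,\hat G(c)-\frac3n-\frac{s\ln(sn)\ln n}{\delta^3n}.$$

The leading factor is at least $1-5\delta$. Now use $s\le n$ and (3). □

### Proof of Proposition 3 [Computational Error]

We use the PCP theorem and parallel repetition in the following standard form (Arora et al. [1998], Raz [1998], Feige [1998]).

*For $\eta\in(0,1/2)$, a 3-CNF formula of size $N$ can be mapped in time $N^{O(\log(1/\eta))}$ to a simple biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. The alphabets depend only on $\eta$ and have size $\eta^{-O(1)}$. If the formula is satisfiable, some labeling $\psi$ has $\pi_{uv}(\psi(u))=\psi(v)$ on every edge. Otherwise, every labeling satisfies at most an $\eta$ fraction of the edges.*

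By taking disjoint copies, assume $|U|\ge N$. Set

$$q=\lceil6/\delta\rceil,\quad\eta=q^{-5},\quad\Delta=q|\Sigma_U|,\quad\tau=\frac{\delta}{6\Delta},\quad h=\frac{4\Delta}{\tau^2},\quad L=\Big\lceil\frac{3\Delta h^2}{\delta^2}\Big\rceil,\quad k=|U|L.$$

**A coverage problem** This step follows Feige [1998]. Let $\mathcal S=U\times\Sigma_U$. Draw a uniform $v\in V$, independent uniform neighbors $u_1,\dots,u_q$ of $v$, and a uniform function $\phi:\Sigma_V\to[q]$. Define

$$F=\{(u_i,a):\ i\in[q],\ a\in\Sigma_U,\ \phi(\pi_{u_iv}(a))=i\}\subseteq\mathcal S.$$

Then $|F|\le\Delta$. The event $(u,a)\in F$ is a disjoint union over $i$ of $q$ events, each of probability $1/(q|U|)$. So it has probability $1/|U|$.

If $\psi$ satisfies all edges, then $F$ always meets $\mathcal S^\star=\{(u,\psi(u)):u\in U\}$, namely at $i=\phi(\psi(v))$.

Now suppose the formula is unsatisfiable. We claim that every random set $T\subseteq\mathcal S$, independent of these draws and with $\mathbf E|T|\le\beta|U|$, satisfies

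$$\mathbf P(F\cap T\ne\emptyset)\le1-e^{-\beta}+2/q.\tag{4}$$

Let $T_u=\{a:(u,a)\in T\}$, $t_i=|T_{u_i}|$, and $A_i=\pi_{u_iv}(T_{u_i})$. If the $A_i$ are pairwise disjoint, then $F$ misses $T$ with probability at least $(1-1/q)^{\sum_it_i}$ over $\phi$. If $A_i$ and $A_j$ intersect, then $(1-1/q)^{\sum_it_i}\le e^{-(t_i+t_j)/q}\le q^2/(t_it_j)$. Consequently, reading $0/0$ as $0$,

$$\mathbf P(F\cap T=\emptyset)\ge\mathbf E\,(1-1/q)^{\sum_it_i}-q^4\,\mathbf E\,\frac{\mathbf 1\{A_1\cap A_2\ne\emptyset\}}{t_1t_2}.$$

By Jensen's inequality, the first term is at least $(1-1/q)^{q\beta}\ge e^{-\beta}-1/q$.

To bound the last expectation, label each $u$ by a uniform element of $T_u$. Label each $v$ by $\pi_{u'v}(a')$, where $u'$ is a uniform neighbor and $a'$ is a fresh uniform element of $T_{u'}$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least that expectation, which is therefore at most $\eta=q^{-5}$. This proves (4).

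**The Euclidean instance** We replicate coordinates to make overlaps small. Cohen-Addad et al. [2021] use set systems of high girth for a related purpose.

Index coordinates by $\mathcal S\times[L]$, so that $D\le\Delta k$. For each $f\in F$, draw an independent uniform $i_f\in[L]$. Put

$$x=\sum_{f\in F}e_{f,i_f},\qquad z_{f,i}=e_{f,i}-\frac1L\sum_{j=1}^Le_{f,j},\qquad Z=\sum_{f\in F}z_{f,i_f}.$$

The vector $Z$ is a fixed orthogonal projection of $x$. Hence $\|Z\|^2\le\Delta$, and $G_s(Z)\le G_s(x)$ by (F1).

Given $F$, the summands of $Z$ are independent and centered. Thus $\mathbf EZ=0$, and $\mathbf EZZ^\top$ is block diagonal with blocks $\frac1{|U|L}(I-\frac1L\mathbf 1\mathbf 1^\top)\preceq I/k$. This proves (a).

For (c), use the $k$ centers $z_{f,i}$ with $f\in\mathcal S^\star$ and $i\in[L]$. If $f\in F\cap\mathcal S^\star$, then $\langle z_{f,i_f},Z\rangle=\|z_{f,i_f}\|^2=1-1/L$. Every point therefore has gain at least $1-1/L\ge1-\delta$.

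**Arbitrary centers** Let $c$ be any $s$ centers for $x$. Discard centers with $\|y\|^2>4\Delta$, since they never give positive gain. Call a coordinate $p$ *heavy* for $y$ if $y_p>\tau$. Each center has at most $h$ heavy coordinates.

Each coordinate of $x$ equals one with probability $1/k$. Two given coordinates both equal one with probability at most $1/(kL)$. So the event that $x$ contains two heavy coordinates of a single center has probability at most $sh^2/(kL)$. Since $g_c(x)\le\Delta$, this event contributes at most $\delta/3$ to the gain.

Outside this event,

$$g_c(x)\le2\Delta\tau+\max_{p:\,x_p=1}w_p,\qquad\text{where}\quad w_p=\max_{y\in c}\,(2y_p-\|y\|^2)_+\in[0,1],$$

and an empty maximum is zero. Hence

$$G(c;x)\le\tfrac23\delta+\mathbf E\max_{p:\,x_p=1}w_p.\tag{5}$$

For one center $y$, suppose that $j$ of the terms $2y_p-\|y\|^2$ are positive. Their sum is at most $2\sqrt j\,\|y\|-j\|y\|^2\le1$. It follows that $\sum_pw_p\le s$. The expectation in (5) is thus at most $\min\{1,s/k\}$, which proves (b).

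Finally, let $\bar w_f=\frac1L\sum_iw_{f,i}$. Let $T$ contain each $f$ independently with probability $\bar w_f$, so that $\mathbf E|T|\le s/L=(s/k)|U|$. By independence of the indices $i_f$,

$$\mathbf E\max_{p:\,x_p=1}w_p\le\mathbf E\Big[1-\prod_{f\in F}(1-w_{f,i_f})\Big]=\mathbf E\Big[1-\prod_{f\in F}(1-\bar w_f)\Big]=\mathbf P(F\cap T\neq\emptyset).$$

Now (4), (5) and $2/q\le\delta/3$ give (d). □

### Proof of Proposition 4 [Estimation Error]

Reveal the signals $Z_1,\dots,Z_n$ to the learner, and let $H=\sum_iZ_iZ_i^\top$. Let $\mathcal D$ denote the samples, the signals and the learner's random bits.

**The posterior** Each row of $\Theta$ is the parameter of a separate Bayesian linear regression. Given $\mathcal D$, the rows are independent Gaussians with covariance $\frac1d(I+H/\bar\nu)^{-1}\preceq I/d$.

Let $M=\mathbf E[\Theta\mid\mathcal D]$. Given the signals, the rows of $M$ are independent centered Gaussians. By the law of total covariance, each has covariance $\frac1dH(H+\bar\nu I)^{-1}$. Hence $M$ has the law of $\Theta'[H(H+\bar\nu I)^{-1}]^{1/2}$, where $\Theta'$ is a copy of $\Theta$ independent of $H$.

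We have $\mathbf E\|\Theta'\|\le1+\sqrt{D/d}$ (Davidson and Szarek [2001]), and $\operatorname{Var}\|\Theta'\|\le1/d$ by the Gaussian Poincaré inequality. The matrix Chernoff bound (Tropp [2015], Theorem 5.1.1) and (2) give

$$\mathbf E\|H\|\le\frac{e^\delta-1}{\delta}\cdot\frac nk+\frac{\Delta\ln D}{\delta}\le(1+2\delta)\frac nk.$$

By concavity of $u\mapsto u/(u+\bar\nu)$,

$$\frac{\mathbf E\|M\|^2}{1-\delta}\le\frac{\big((1+\delta)^2+\delta^2\big)(1+2\delta)}{1-\delta}\cdot\frac{\bar\rho}{1+\bar\rho}\le(1+10\delta)\frac{\bar\rho}{1+\bar\rho}.\tag{6}$$

**The gain** Write a fresh sample as $X=MZ+W$, where $W=(\Theta-M)Z+\xi$. For every unit vector $v$ determined by $\mathcal D$,

$$\mathbf E\big[\langle v,W\rangle^2\mid\mathcal D\big]\le(\Delta+\bar\nu)/d.\tag{7}$$

For $y\ne0$ we have $2\langle y,W\rangle\le\delta\|y\|^2+\langle y/\|y\|,W\rangle^2/\delta$. Therefore

$$g_{\hat c}(X)\le\frac{g_{(1-\delta)\hat c}(MZ)}{1-\delta}+\frac1\delta\sum_{y\in\hat c\setminus\{0\}}\Big\langle\frac y{\|y\|},W\Big\rangle^2.$$

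Condition on $\mathcal D$, which fixes $M$ and $\hat c$ and is independent of the fresh $Z$. By (F1), the first term has mean at most $\|M\|^2G_s(Z)/(1-\delta)$. By (7) and (2), the second has mean at most $\delta$. Apply (6). □

### Proof of Theorem 1 [The Tradeoff Surface]

**Achievability** Fix $\lambda$ and a small $\delta$. Run Project and Select with $r=\lceil1/(\delta\lambda)\rceil$. All $o(1)$ terms below are uniform over $\mathcal P_k(\lambda)$.

Take $B^2=(1+\delta)\nu$. Gaussian concentration and (1) give $\mathbf E[\|X\|^2\mathbf 1\{\|X\|>B\}]=o(1)$. Also,

$$kB^2/m\le(1+O(\delta))\,\lambda/\rho\le(1+O(\delta))\,G_k(X)/\rho.$$

By Proposition 1 and (F3),

$$\mathbf E\,G_k(\Pi X)\ge(1-O(\delta))\frac{\rho}{1+\rho}\,G_k(X)-o(1).$$

Now condition on $\Pi$. If $\|\Pi X\|>2$, then $\|\Pi X\|\le2\|\Pi\xi\|$. Moreover, $\mathbf E\|\Pi\xi\|^2\le m\nu/d=O(k\nu^2/d)=o(1)$. So (F3) gives $4G_k(Y)\ge G_k(\Pi X)-o(1)$.

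The selected centers $\hat c$ lie in the range of $\Pi$, so $G(2\hat c;X)\ge4G(\hat c;Y)$. With $\lceil\delta n\rceil$ points, the last error term in Proposition 2 is $O(\log^2k/\nu)=o(1)$. Since $4/r\le4\delta G_k(X)$ and $G_k(X)\ge\lambda$, the output has quality

$$\kappa\,\frac\rho{1+\rho}-O(\delta)-o(1).$$

Greedy selection runs in polynomial time because $r$ is constant. Letting $\delta\to0$ proves both lower bounds on quality.

**The hard distributions** Fix a small rational $\delta<1/(b+1)$. Take $Z$ from Proposition 3, and let $X=\Theta Z+\xi$ as in Proposition 4. When $d\ge D/\delta^2$, all singular values of $\Theta$ lie in $[1-2\delta,1+2\delta]$ with probability at least $1-2e^{-\delta^2d/2}$ (Davidson and Szarek [2001]).

On this event, apply (F2), and apply (F1) to the pseudoinverse of $\Theta$. For a satisfiable formula, this gives

$$\|\Theta Z\|^2\le4\Delta,\qquad G_k(X)\ge(1-2\delta)^2(1-\delta)\ge1-5\delta.\tag{8}$$

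Choose $\bar\nu=4\Delta\nu$ and $\lambda=(1-5\delta)/(4\Delta)$. Under (8), the law of $X/(2\sqrt\Delta)$ belongs to $\mathcal P_k(\lambda)$. With $n$ and $s$ as in Definition 1, we have $\bar\rho\to\rho/(1-5\delta)$. By (1), the conditions (2) hold for large $N$.

Suppose $\alpha$ is feasible, and take its learner for this $\lambda$. Run it on the scaled samples and scale its output back. Let $J=\mathbf E\,g_{\hat c}(X)$, where the expectation includes $\Theta$ and a fresh sample. Gains are nonnegative, so for a satisfiable formula

$$J\ge\alpha-O(\delta)-o(1).\tag{9}$$

**Unrestricted learners** Propositions 3(b) and 4 give $J\le\min\{b,1\}\frac\rho{1+\rho}+O(\delta)+o(1)$. Compare this with (9) on satisfiable formulas of growing size, and let $\delta\to0$. This determines $\alpha_{\mathsf{any}}$.

**Efficient learners** Suppose that some $\alpha>(1-e^{-b})\frac\rho{1+\rho}$ is tractable. Stop the learner at its polynomial time bound, and replace any invalid output by the origin. For an unsatisfiable formula, Propositions 3(d) and 4 give

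$$J\le(1-e^{-b})\frac\rho{1+\rho}+O(\delta)+o(1).$$

For a small enough constant $\delta$, this is below (9) by a positive constant. The entire experiment can be simulated in time polynomial in $N$, and $\operatorname{Var}g_{\hat c}(X)\le\mathbf E\|X\|^4\le N^{O(1)}$. Polynomially many independent repetitions therefore estimate $J$ well enough to decide satisfiability. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$. □

### Proof of Theorem 2 [Distribution-Free Tradeoffs]

Put $\gamma=\ell^{-A-4}$ and $A'=(\lceil C_0\rceil+2)(2A+10)$.

For (a), apply Proposition 2 with exhaustive selection, $\delta=1/100$ and $r=100/\lambda$. The quality is at least $0.94-O(1/\ell)>\alpha$.

For (b), apply it with greedy selection, $\delta=\gamma/10$, $r=10/(\gamma\lambda)$ and $n=n_0\gamma^{-4}$. The quality is at least $1-1/e-0.6\gamma-O(\gamma/\ell)\ge\alpha$. The time is quasi-polynomial because $r=\ell^{O(1)}$.

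For (c), apply Proposition 3 with $\delta=\lceil\log_2N\rceil^{-2A-10}$. For large $N$ we have $\lceil\log_2N\rceil\le\ell\le\lceil\log_2N\rceil^2$. Consequently $\delta\le\gamma/\ell$ and $1/\lambda\ge\Delta/\delta^2$.

Use Proposition 4 with $\bar\nu=1/(8\lambda)$, $d=k^2$, $s=k$ and $n=n_0\ell^A$. Then (2) holds and $\bar\rho=8\ell^{A+3}$. Give the learner samples of $\sqrt{2\lambda}\,X$, replacing those outside the unit ball by $0$. Define $J$ as before.

Suppose the formula is satisfiable and (8) holds. The scaled signal has squared norm at most $8\lambda\Delta=o(1)$, and the scaled noise has energy $1/4$. So the replacement has probability $e^{-\Omega(d)}$ and changes gains by at most $e^{-\Omega(d)}$. The learner's distribution therefore has $G_k\ge2\lambda(1-6\delta)\ge\lambda$. By its guarantee and (F3),

$$J\ge1-1/e-\gamma-O(\delta).$$

For an unsatisfiable formula, Propositions 3(d) and 4 give

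$$J\le(1-1/e)\big(1-\tfrac19\ell^{-A-3}\big)+O(\delta).$$

These bounds differ by $\Omega(\ell^{-A-3})$. Since $k=N^{O(\log\log N)}$, estimating $J$ by repetition decides satisfiability in randomized time $\exp(\log^{O(1)}N)$. □

### Proof of Theorem 3 [Antipodal Centers]

For vectors $a_1,\dots,a_N$ with Gram matrix $K$, let

$$\mathrm{Val}=\max_{\epsilon\in\{\pm1\}^N}\Big\|\sum_i\epsilon_ia_i\Big\|^2=\max_{\|v\|=1}\Big(\sum_i|\langle v,a_i\rangle|\Big)^2,\qquad \mathrm{SDP}=\min\Big\{\sum_iq_i:K\preceq\operatorname{diag}(q)\Big\}.$$

We use two known results.

- We have $\mathrm{Val}\le\mathrm{SDP}\le\frac\pi2\mathrm{Val}$. Randomized rounding finds signs of expected value at least $(2/\pi-\delta)\mathrm{Val}$ in polynomial time, for every fixed $\delta>0$ (Nesterov [1998]).
- For every fixed $\delta>0$, it is NP-hard to distinguish $\mathrm{Val}\ge1$ from $\mathrm{Val}\le2/\pi+\delta$ (Briët et al. [2017]).

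**Upper bounds** Write $a(v)=\mathbf E|\langle v,X\rangle|$, let $\hat a(v)$ be its empirical version, and put $\omega=\sup_{\|v\|=1}|\hat a(v)-a(v)|$. Symmetrization and contraction give $\mathbf E\omega\le4/\sqrt n$. Bounded differences give $\operatorname{Var}\omega\le1/n$.

Choose signs for the vectors $X_i/n$, either exhaustively ($\kappa=1$) or by rounding ($\kappa=2/\pi-\gamma/2$). Let $v$ be the direction of the signed sum. By Jensen's inequality, $\mathbf E\,\hat a(v)^2\ge\kappa\,G^\pm(X)$.

Output $y=\hat a(v)\,v$. Then

$$G^\pm(y;X)=2a(v)\hat a(v)-\hat a(v)^2\ge\hat a(v)^2-2\omega\big(\sqrt{G^\pm(X)}+\omega\big).$$

For $n\ge1/\lambda$, the quality is $\kappa-O((\lambda n)^{-1/2})$. This proves (a) and (b).

**Lower bound** Fix $\delta$ small in terms of $\gamma$, and take a hard instance in dimension $D\le N$. Compute a feasible $q$ within $\delta/4$ of the optimum. If $\sum_iq_i>1+2\delta$, then $\mathrm{Val}>2/\pi+\delta$ and the instance is decided.

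Otherwise, increase the $q_i$ so that each is at least $\delta/N$ and their sum is $S=1+3\delta$. Let $Z=\sqrt S\,a_i/q_i$ with probability $q_i/S$. From $K\preceq\operatorname{diag}(q)$ we get

$$\mathbf EZZ^\top=\sum_i\frac{a_ia_i^\top}{q_i}\preceq I,\qquad\|Z\|^2\le\Delta:=\frac{2N}\delta,\qquad G^\pm(Z)=\frac{\mathrm{Val}}{S}.$$

Form $X=\Theta Z+\xi$ with $\bar\nu=1/(8\lambda)$, and let $n=\lfloor1/(100\gamma\lambda)\rfloor$. Choose $1/\lambda$ and then $d$ polynomial in $N$, large enough that $\lambda\Delta=o(1)$ and (2) holds with $k=s=1$. Then $\bar\rho\le0.08/\gamma$, so $\bar\rho/(1+\bar\rho)\le1-\gamma/0.58$.

Scale and truncate the samples as in the proof of Theorem 2, and run the learner. Let $v$ be the direction of its output, and put $J=\mathbf E\,a(v)^2$, with $a$ defined from the unscaled $X$. Note that $a(v)^2$ is at least the gain of any antipodal codebook in direction $v$.

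Suppose $\mathrm{Val}\ge1$. The singular value bound on $\Theta$ and convexity give $G^\pm(X)\ge1-O(\delta)$ with probability $1-o(1)$. Truncation changes this negligibly, so the learner's guarantee applies. Hence $J\ge2/\pi-\gamma-O(\delta)$.

Suppose instead that $\mathrm{Val}\le2/\pi+\delta$. The decomposition $X=MZ+W$ gives

$$a(v)\le\|M\|\sqrt{G^\pm(Z)}+\mathbf E\big[\,|\langle v,W\rangle|\ \big|\ \Theta,\mathcal D\big].$$

Square this using $(u+u')^2\le u^2/(1-\delta)+u'^2/\delta$, and apply (6) and (7):

$$J\le\frac2\pi\Big(1-\frac\gamma{0.58}\Big)+O(\delta)\le\frac2\pi-1.09\,\gamma+O(\delta).$$

For small $\delta$, the two cases differ by a positive constant. Finally, $J=\mathbf E\,|\langle v,X\rangle\langle v,X'\rangle|$ for two fresh samples drawn with the same $\Theta$, so $J$ can be estimated in polynomial time. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$. □
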